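# Worst-case synchronization in heterogeneous FitzHugh-Nagumo networks: mixing time and hierarchical architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly a heterogeneous FitzHugh-Nagumo network must be coupled so that every node follows the collective oscillation, however the thresholds are placed. The network is undirected and has no delay. For weak heterogeneity around a generic oscillatory threshold, we prove that the coupling needed for a stable synchronous oscillation equals the mixing time of the random walk on the graph, up to factors independent of the graph. For Cantor-type hierarchical networks with $N$ nodes of degree $n_{\min}$, this coupling has order $(\log\log N)/n_{\min}$, although their algebraic connectivity has order $n_{\min}$. Hence no constant factor repairs the proposed criterion $C>1/n_{\min}$, even on the networks for which it was proposed. For any fixed $Cn_{\min}>1$, we also construct regular expanders on which arbitrarily weak heterogeneity produces an error almost as large as the oscillation itself.

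## I. Introduction

Synchronization of coupled oscillators occurs throughout physics, biology and engineering [1]. In neuronal populations the units are never identical, so their synchrony is only approximate. The relevant questions are then how precise it is and how much coupling it requires.

Plotnikov, Lehnert, Fradkov and Schöll [2] studied these questions for FitzHugh-Nagumo (FHN) networks whose thresholds lie within $\sigma$ of a value $\mu$. They analyzed one node joining an already synchronized population, without delay. From this they suggested that a whole network synchronizes, with error below $2\sigma$ at every node, once the coupling strength $C$ exceeds the inverse minimal degree $1/n_{\min}$. Their simulations on Cantor-type networks and on rings indicated that the network size plays no role.

Rigorous conditions for FHN networks have since been given in terms of the algebraic connectivity $\lambda_2$, typically $C\lambda_2>1$ [3–5]. On a fixed graph, strong coupling brings heterogeneous nodes close to an averaged system [6, 7]. Sufficient conditions for pairwise error bounds follow from a row-dominance property of the coupling [8]. For phase oscillators, the locked state is commonly estimated through the pseudoinverse of the Laplacian [9]. To our knowledge, no matching necessary and sufficient condition for node-wise precision, valid uniformly over all graphs, is known for FHN networks.

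Here we show that the decisive quantity is the mixing time $t_{\rm mix}$ of the random walk on the graph.

* For small $\sigma$ and all but isolated $\mu\in(-1,1)$, a stable oscillation with precision $2\sigma$ exists for all admissible thresholds if $C\ge Kt_{\rm mix}$. It fails to exist for some admissible thresholds if $C\le ct_{\rm mix}$. The constants do not depend on the graph or on $\sigma$. For $\mu=1$, the value simulated in Ref. [2], and small $\sigma$, we obtain the necessary condition $C\ge c\sqrt\sigma\,t_{\rm mix}$.
* Connected Cantor-type networks with a symmetric base pattern have $t_{\rm mix}\asymp(\log\log N)/n_{\min}$ and $\lambda_2\asymp n_{\min}$.
* On suitable expanders synchrony fails completely, whatever the values of $\sigma>0$ and $Cn_{\min}>1$, provided that oscillatory thresholds are admissible.

These are worst-case results without delay. They do not contradict the simulations of Ref. [2], which use random thresholds, a delay and moderate $N$.

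Section II describes the model and the known facts that we use. Section III derives the necessary and the sufficient condition. Section IV treats hierarchical networks, Sec. V treats other topologies, and Sec. VI concludes.

## II. Model equation

We consider the network of Ref. [2] without delay,

$$
\varepsilon\dot u_i=u_i-\frac{u_i^3}{3}-v_i+C\sum_{j=1}^NG_{ij}(u_j-u_i),\qquad \dot v_i=u_i+a_i .
$$

Here $\varepsilon>0$ is fixed and need not be small. Thresholds are *admissible* if $|a_i-\mu|<\sigma$. The matrix $G$ is symmetric and nonnegative, and its graph is connected with $N\ge2$. Let $L$ be its Laplacian and $\lambda_2$ the smallest positive eigenvalue of $L$. Shifting the unique equilibrium to the origin, so that $x_i=u_i+a_i$, gives

$$
\varepsilon\dot x_i=g_{a_i}(x_i)-y_i-C(Lx)_i,\quad \dot y_i=x_i,\qquad g_a(x)=(1-a^2)x+ax^2-\frac{x^3}3. \tag{1}
$$

Note that $g_a'\le1$. A bar denotes the average over nodes. The synchronization index of Ref. [2], taken after transients, and the amplitude of a solution are

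$$
\Delta=\limsup_{t\to\infty}\max_i|x_i-\bar x|,\qquad A=\limsup_{t\to\infty}\max_i|x_i| .
$$

The letters $c,K$ denote positive constants that may change from line to line. In Sec. III they never depend on the graph, on $C$ or on $\sigma$.

**The random walk.** Consider the walk that jumps from $i$ to $j$ at rate $G_{ij}$. With $L^+$ the pseudoinverse of $L$, put

$$
\chi(t)=\tfrac12\max_{k,l}\|e^{-tL}(e_k-e_l)\|_1,\qquad M=\tfrac12\max_{k,l}\|L^+(e_k-e_l)\|_1,
$$

and let $t_{\rm mix}=\min\{t:\chi(t)\le e^{-1}\}$. Then

$$
\frac1{\lambda_2}\le t_{\rm mix},\qquad \int_0^\infty\chi\,dt\le2t_{\rm mix},\qquad t_{\rm mix}\le KM. \tag{2}
$$

The first two bounds follow from the submultiplicativity of $\chi$. The third, with an absolute constant, is Aldous's theorem for reversible chains [10].

**A single neuron.** We shall repeatedly meet the planar system

$$
\varepsilon\dot X=\beta X+\alpha X^2-\frac{X^3}3-Y+w(t),\qquad \dot Y=X, \tag{3}
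$$

with $\alpha,\beta$ in bounded ranges. An uncoupled node has $\alpha=a$, $\beta=1-a^2$ and $w=0$. We need five facts.

**(F1)** If $|w|\le K(1+|X|)$, every solution eventually stays in a fixed compact set. Indeed, the proper function $\frac12(\varepsilon X^2+Y^2)+\varepsilon X\tanh Y$ has derivative at most $K-X^4/4-|Y|$.

**(F2)** Let $w=0$. Integrating the derivative of $e^{-2\alpha Y/\varepsilon}X^2$ over a cycle gives

$$
\oint e^{-2\alpha Y/\varepsilon}X^2(\beta-X^2/3)\,dt=0 .
$$

So there is no cycle for $\beta\le0$, and otherwise every cycle has $\max|X|\ge\sqrt{3\beta}$. For $\beta>0$ there is exactly one cycle, and it is hyperbolic [11]. By (F1) and the Poincaré–Bendixson theorem, it attracts every point except the origin.

**(F3)** The period $T(a)$ of an uncoupled node is analytic on $(-1,1)$. Its cycle satisfies $\oint X\,dt=0$ and $\varepsilon\oint\dot X^2dt=\oint X^2dt$, and it is not a sinusoid. Wirtinger's inequality gives $T(a)>2\pi\sqrt\varepsilon$, while $T(a)\to2\pi\sqrt\varepsilon$ at the Hopf point $a=1$. Thus $T$ is not constant, and the zeros of $T'$ are isolated.

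**(F4)** For $0\le\beta\le1$ there is a smooth function $V\asymp X^2+Y^2$ near the origin such that

$$
\dot V\ge c\beta V-K\sqrt V|w|\quad\text{if }\beta>0\text{ and }V\le c\beta,
$$

$$
\dot V\le-cV^2+K\sqrt V|w|\quad\text{if }\beta=0\text{ and }V\le c.
$$

For small $\beta$, take the squared radius in the Hopf normal form. The bifurcation is supercritical, because at $\beta=0$ the quadratic system is a reversible center and the cubic term is damping. For other $\beta$, take a quadratic Lyapunov function of the repelling linearization.

**(F5)** If $\varepsilon\dot X=f(t)-Y$ and $\dot Y=X$, integration over $[t,t+1]$ gives $|Y(t)|\le(1+2\varepsilon)\sup|X|+\sup|f|$, with suprema over that interval.

## III. Analysis of networks with arbitrary topology

We first show that weak coupling forces a large error in every solution of appreciable amplitude. We then show that smaller solutions are exceptional when $C\lambda_2\ge2$. Finally, we construct a synchronous oscillation at strong coupling.

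### A. Lower bound on the synchronization error

In this subsection and the next we assume one of the following:

* **(a)** $|\mu|<1$ and $T'(\mu)\ne0$. We set $R=1$.
* **(b)** $\mu=1$. We set $R=\sqrt\sigma$.

The number $R$ is the natural scale of the amplitude for small $\sigma$. The idea is to find two groups of nodes whose weighted averages hardly feel the coupling.

Choose $k,l$ attaining $M$ and put $h=L^+(e_k-e_l)$. Since $\sum h_i=0$, the positive and negative parts of $h$ give probability vectors $p^\pm=h^\pm/M$ with disjoint supports. Exchanging $k$ and $l$ if necessary, we may assume that $p^+$ is supported on at most half of the nodes. Set

$$
a_i=\mu\ \text{ if }h_i>0,\qquad a_i=\mu-\sigma/2\ \text{ otherwise}. \tag{4}
$$

If $h_i>0$, then $(Lh^+)_i\le(Lh)_i\le\delta_{ik}$. If $h_i\le0$, then $(Lh^+)_i\le0$. So the entries of $Lh^+$ sum to zero and its positive entries sum to at most one. The same holds for $Lh^-$. Therefore

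$$
|p^\pm\cdot Lx|\le\frac{\max_ix_i-\min_ix_i}{M}. \tag{5}
$$

Fix a small $r>0$. Suppose that a solution has $\Delta<D/2$, where

$$
D=2c_0\min\{\sqrt{R\sigma},\ R\sigma t_{\rm mix}/C\}.
$$

We show that $A<rR$ if $c_0$ and $\sigma$ are small enough.

Eventually $\max x_i-\min x_i\le D\le1$. Define $X_\pm=p^\pm\cdot x$ and $Y_\pm=p^\pm\cdot y$. These pairs satisfy Eq. (3) with the parameters of the thresholds $\mu$ and $\mu-\sigma/2$, respectively. When $g_a$ is expanded about $X_\pm$, the linear term averages to zero. Using Eqs. (5) and (2), we obtain

$$
|w_\pm|\le\eta\,(1+|X_\pm|),\qquad \eta=2D^2+\frac{CD}{M}\le Kc_0R\sigma. \tag{6}
$$

By (F1), both pairs eventually stay in a fixed compact set, where $|w_\pm|\le K\eta$.

*Case (b).* The pair $(X_+,Y_+)$ has $\beta=0$. Without forcing, the origin attracts the compact set uniformly, by (F2), (F4) and the Poincaré–Bendixson theorem. So for small $\eta$ the pair enters a small sublevel set of $V$ and stays there. Now (F4) gives

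$$
\limsup|X_+|\le K\eta^{1/3}\le Kc_0^{1/3}\sqrt\sigma .
$$

Hence $A\le Kc_0^{1/3}\sqrt\sigma+D<r\sqrt\sigma$ for small $c_0$.

*Case (a).* Both pairs are small perturbations of the neuron with threshold $\mu$. Its cycle has a thin trapping annulus. Every point of the compact set outside the disk of radius $r/2$ about the origin enters this annulus in bounded time. Both properties persist for small $\sigma$. If either pair eventually stays in the disk, then $A\le r/2+D<r$, as required.

Otherwise both pairs eventually stay in the annulus. There the asymptotic phase $\Theta_a\in\mathbb R/\mathbb Z$ of the hyperbolic cycle has a bounded gradient, uniformly for $a$ near $\mu$. Along the pair with threshold $a$ we thus have $\dot\Theta_a=1/T(a)+O(\eta)$.

On the other hand, $|X_+-X_-|\le D$, and (F5) applied to the difference gives $|Y_+-Y_-|\le K(D+\sigma)$. The two pairs stay close to each other and away from the origin, so their numbers of turns about it differ by a bounded amount. It follows that

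$$
c\sigma\le\left|\frac1{T(\mu)}-\frac1{T(\mu-\sigma/2)}\right|\le K\eta\le Kc_0\sigma ,
$$

which is impossible for small $c_0$. We have proved the following.

**Theorem 1.** *Assume (a) or (b), and let $r>0$. There are $c_0,\sigma_0>0$, depending only on $\varepsilon,\mu,r$, with this property. For every connected graph, every $C>0$ and $0<\sigma\le\sigma_0$, every solution of Eq. (1) with thresholds (4) and amplitude $A\ge rR$ satisfies*

$$
\Delta\ge c_0\min\left\{\sqrt{R\sigma},\ \frac{R\sigma\,t_{\rm mix}}{C}\right\}. \tag{7}
$$

### B. Solutions of small amplitude

We now remove the amplitude condition when $C\lambda_2\ge2$. Keep the thresholds (4), and suppose that $A<rR$. By (F5) the solution is bounded, and eventually $|\bar x|+|\bar y|\le KrR$.

Write $\xi_i=x_i-\bar x$ and $\zeta_i=y_i-\bar y$, and let $\|\cdot\|$ be the root mean square over nodes. The pair $(\bar x,\bar y)$ satisfies Eq. (3) with

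$$
\alpha=\bar a,\qquad \beta=1-\overline{a^2}\ge cR^2,\qquad |w|\le K(\sigma\|\xi\|+\|\xi\|^2).
$$

Since $g_a'\le1$ and $C\lambda_2\ge2$, the function $W=\frac12(\varepsilon\|\xi\|^2+\|\zeta\|^2)$ obeys

$$
\dot W\le-\|\xi\|^2+K\sigma|\bar x|\,\|\xi\| .
$$

For small $r$, (F4) applies to $V(\bar x,\bar y)$. For small $\sigma$ we have $\sigma^2\ll\beta$, so the cross terms can be absorbed:

$$
\frac{d}{dt}(V-W)\ge c\beta V+(1-K\sqrt V)\|\xi\|^2-K\sigma\sqrt V\|\xi\|\ge c\,(\beta V+\|\xi\|^2). \tag{8}
$$

The function $V-W$ is bounded, so $\int^\infty\|x\|^2dt<\infty$. As $\dot x$ is bounded, $x\to0$. Then $y\to0$ by (F5).

The quadratic part of Eq. (8) holds for the linearization at the equilibrium. It excludes eigenvalues on the imaginary axis. It also prevents the decay of linear solutions on which the quadratic part of $V-W$ is initially positive. The equilibrium is therefore hyperbolic and unstable, and its stable manifold has measure zero. This gives the following complement.

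**Theorem 1′.** *Assume (a) or (b). If $C\lambda_2\ge2$ and $\sigma\le\sigma_0(\varepsilon,\mu)$, then for the thresholds (4) the bound (7), with $c_0=c_0(\varepsilon,\mu)$, holds for almost every initial condition.*

### C. Existence and stability of the synchronous oscillation

Now let the thresholds be arbitrary admissible ones with $|a_i|\le2$ and $1-\overline{a^2}\ge\beta_0>0$. Here $\sigma$ need not be small. Constants depend only on $\varepsilon$ and $\beta_0$, and we assume that $\delta=t_{\rm mix}/C$ is small.

As in Refs. [6, 7], we compare the network with the averaged neuron. This is Eq. (3) with $\alpha=\bar a$, $\beta=1-\overline{a^2}$ and $w=0$. Let $\bar g$ be its nonlinearity, $(X_0,Y_0)$ its cycle and $\omega_0$ its angular frequency. Its parameters range over a compact set, so all bounds on this cycle are uniform.

**Existence.** Use the time $\theta=\omega t$. Let $H^1$ and $L^2$ denote the usual spaces of $2\pi$-periodic functions with zero time average. Let $\mathcal P$ remove the time average and $\Pi$ the node average. Write $g(x)=(g_{a_i}(x_i))_i$. A solution $x\in(H^1)^N$ of

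$$
(J_\omega+CL)x=\mathcal Pg(x),\qquad J_\omega=\varepsilon\omega\,\partial_\theta+\omega^{-1}\partial_\theta^{-1}, \tag{9}
$$

gives a periodic solution of Eq. (1), with $y=\omega^{-1}\partial_\theta^{-1}x+(1-\mathcal P)g(x)$.

On vectors with zero node average, use the norm $[\xi]=\max_{i,j}\|\xi_i-\xi_j\|_{H^1}$. The difference of two rows of $e^{-sL}$ is a difference of probability vectors multiplied by at most $\chi(s)$. Hence $[e^{-sL}\xi]\le\chi(s)[\xi]$. The Fourier multipliers of $J_\omega$ are imaginary, so $e^{-sJ_\omega}$ is an isometry of $H^1$. By Eq. (2),

$$
[(J_\omega+CL)^{-1}f]=\left[\int_0^\infty e^{-sJ_\omega}e^{-sCL}f\,ds\right]\le2\delta\,[f]. \tag{10}
$$

Write $x_i=X+\xi_i$ with $\bar\xi=0$ and $(X,\omega)$ near $(X_0,\omega_0)$. Polynomials act as locally Lipschitz maps in the $H^1$ norm. By Eq. (10), the map

$$
\xi\mapsto(J_\omega+CL)^{-1}\Pi\mathcal Pg(X+\xi)
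$$

is therefore a contraction of the ball $[\xi]\le1$. Its fixed point depends continuously on $(X,\omega)$ and satisfies

$$
[\xi]\le K\delta\max_{i,j}|a_i-a_j|. \tag{11}
$$

The node average of Eq. (9) now reads $J_\omega X-\mathcal P\bar g(X)=E(X,\omega)$, where $E$ is continuous and $\|E\|_{H^1}\le K\delta$. Consider the map

$$
\mathcal F(X,\omega)=\Big(J_\omega X-\mathcal P\bar g(X),\ \int XX_0'\,d\theta\Big),\qquad H^1\times\mathbb R\to L^2\times\mathbb R .
$$

It vanishes at $(X_0,\omega_0)$. Its derivative there is Fredholm of index zero, and is injective because the Floquet multiplier $1$ of the cycle is algebraically simple. So $\mathcal F$ has a Lipschitz local inverse.

The map $(X,\omega)\mapsto\mathcal F^{-1}(E(X,\omega),0)$ preserves a ball of radius $K\delta$. It is compact, since $H^1$ embeds compactly in $L^2$. Schauder's theorem gives a solution of Eq. (9) with

$$
\max_i\|x_i-X_0\|_{H^1}+|\omega-\omega_0|\le K\delta. \tag{12}
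$$

**Stability.** Suppose that this orbit has a Floquet exponent $s$ with $\operatorname{Re}s\ge0$, in addition to the trivial one. We may take $|\operatorname{Im}s|\le\omega/2$, and $g_a'\le1$ gives $\operatorname{Re}s\le1/\varepsilon$.

Put $\mathcal D=\omega\partial_\theta+s$ and $Q=\operatorname{diag}g_{a_i}'(x_i)$. There are a number $\nu$ and a periodic pair $(\phi,\psi)$, not proportional to $(\dot x,x)$, such that

$$
\varepsilon\mathcal D\phi+\psi+CL\phi=Q\phi+\varepsilon\nu\dot x,\qquad \mathcal D\psi=\phi+\nu x. \tag{13}
$$

This form includes a possible Jordan block at $s=0$. Adding a multiple of $(\dot x,x)$ only changes $\nu$. By Eq. (12), we can thus make $U=(\bar\phi,\bar\psi)$ orthogonal, over one period, to $U_0=(\dot X_0,\dot Y_0)$.

Eliminating $\psi$ yields

$$
(\varepsilon\mathcal D^2+CL\mathcal D+1)\phi=\mathcal D\,(Q\phi+\varepsilon\nu\dot x-\nu\mathcal D^{-1}x).
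$$

Here $\mathcal D^{-1}$ acts on functions with zero time average and has norm at most $2/\omega$. For $\operatorname{Re}z\ge0$ and $\lambda\ge\lambda_2$,

$$
\left|\frac{z}{\varepsilon z^2+C\lambda z+1}\right|\le\frac1{C\lambda}\le\delta .
$$

In the root mean square norm over nodes and time, this gives $\|\Pi\phi\|\le K\delta(\|\phi\|+|\nu|)$. Hence $\|\Pi\phi\|\le K\delta(\|U\|+|\nu|)$.

Let $\mathcal L_0$ be $\omega_0\partial_\theta$ minus the Jacobian of the averaged neuron along its cycle, and put $s'=s\omega_0/\omega$. Averaging Eq. (13) over nodes and using Eq. (12), we find

$$
\|(\mathcal L_0+s')U-\nu U_0\|\le K\delta\,(\|U\|+|\nu|).
$$

The averaged cycle is stable and hyperbolic, so the map $(U,\nu)\mapsto(\mathcal L_0+s')U-\nu U_0$ is injective on $U\perp U_0$. It is Fredholm, and $s'$ ranges over a compact rectangle, so it is uniformly bounded below. For small $\delta$ we conclude that $U=0$ and $\nu=0$. Then $\phi=0$ and $\psi=0$, a contradiction.

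Together with Eqs. (11), (12) and (F2), this proves the following.

**Theorem 2.** *There is $K=K(\varepsilon,\beta_0)$ with this property. Let the graph be connected, and let the thresholds be admissible with $|a_i|\le2$ and $1-\overline{a^2}\ge\beta_0>0$. If $C\ge Kt_{\rm mix}$, then Eq. (1) has an orbitally asymptotically stable periodic solution with*

$$
A\ge\sqrt{\beta_0},\qquad \Delta\le K\sigma\,t_{\rm mix}/C .
$$

### D. Critical coupling strength

In case (a), apply Theorems 1 and 2 with $r=\frac12\sqrt{1-\mu^2}$ and $\beta_0=r^2$. Since $c_0\sqrt\sigma>2\sigma$ for small $\sigma$, the two bounds match.

**Corollary.** *Let $|\mu|<1$ and $T'(\mu)\ne0$. There are $c,K,\sigma_0>0$, depending only on $\varepsilon$ and $\mu$, such that for $0<\sigma\le\sigma_0$ and every connected graph:*

* *If $C\ge Kt_{\rm mix}$, then all admissible thresholds give a stable periodic solution with $A\ge r$ and $\Delta<2\sigma$.*
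* *If $C\le ct_{\rm mix}$, then some admissible thresholds give no solution at all with $A\ge r$ and $\Delta<2\sigma$.*

In the first regime, the error bound $K\sigma t_{\rm mix}/C$ is also sharp in the worst case, by Eq. (7). For $\mu=1$ and small $\sigma$, Eq. (7) shows that precision $2\sigma$ at amplitude $A\ge r\sqrt\sigma$, for any fixed $r>0$, requires $C\ge c\sqrt\sigma\,t_{\rm mix}$ for the thresholds (4).

## IV. Analysis of Cantor-type hierarchical topology

Take a symmetric base pattern of length $b$ with $c_1$ ones, $2\le c_1<b$. Let $\mathcal B\subset\{0,\dots,b-1\}$ be the positions of the ones. After $n$ iterations, the construction of Ref. [2] gives the circulant graph on $N=b^n+1$ nodes with steps

$$
1+\sum_{i=0}^{n-1}d_ib^i,\qquad d_i\in\mathcal B .
$$

Its degree is $n_{\min}=c_1^n$. We assume that it is connected. This is automatic if the pattern starts with a one, as $[1\,0\,1]$ does. Constants in the estimates of $\lambda_2$ and $t_{\rm mix}$ depend only on the pattern. Both estimates adapt the Fourier method of Chung, Diaconis and Graham [12].

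Write $\mathrm e(t)=e^{2\pi it}$ and $\varphi(t)=c_1^{-1}\sum_{d\in\mathcal B}\mathrm e(dt)$. The transition matrix of one step has the eigenvalues

$$
P_m=\mathrm e(m/N)\prod_{j=0}^{n-1}\varphi(b^jm/N),\qquad m\in\mathbb Z_N .
$$

By time $t$, the walk has made a Poisson number of steps with mean $n_{\min}t$.

**Upper bound.** Let $q$ be the greatest common divisor of the differences of elements of $\mathcal B$. Then $|\varphi(t)|=1$ exactly when $qt\in\mathbb Z$. Choose $\rho\in(0,1)$ such that $|\varphi(t)|\le\rho$ whenever $qt$ is at distance at least $1/(2b)$ from $\mathbb Z$.

For $j<n$, let $t_j\in(-\frac12,\frac12]$ represent $qb^jm/N$ modulo $1$. Since $b^n\equiv-1\pmod N$, we may take $t_n=-t_0$. The carries $\gamma_j=bt_j-t_{j+1}$ are integers with $|\gamma_j|\le b$, and

$$
\sum_{j<n}\gamma_jb^{n-1-j}=Nt_0 .
$$

So each sequence of carries belongs to at most $q$ values of $m$. A nonzero carry requires $|t_j|\ge1/(2b)$. Hence $|P_m|\le\rho^{\,l}$ if $m$ has $l$ nonzero carries.

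If all carries vanish, then $qm\equiv0\pmod N$, and $P_m=\pm1$ because the graph is undirected. By connectedness this occurs only for $m=0$ and, if the graph is bipartite, for $m=N/2$. In particular, $\lambda_2\ge(1-\rho)n_{\min}$. The sum over all other $m$ satisfies

$$
\sum|P_m|^{2k}\le q\sum_{l\ge1}\binom nl(2b)^l\rho^{2kl}=q\big[(1+2b\rho^{2k})^n-1\big].
$$

This is $O(1/n)$ for $k\ge k_1=\log n/\log(1/\rho)$. By Parseval's identity, the law after $k\ge k_1$ steps is then within $o(1)$ in total variation of the uniform law, restricted to one parity class in the bipartite case. At time $2k_1/n_{\min}$, the number of steps exceeds $k_1$ with probability $1-o(1)$, and its parity is asymptotically uniform. Thus $t_{\rm mix}\le2k_1/n_{\min}$ for large $n$.

**Lower bound.** The law of $\sum_{i\ge1}d_ib^{-i}$, with independent uniform digits in $\mathcal B$, is not Lebesgue measure. It therefore has a nonzero Fourier coefficient at some integer $m_0\ge1$. Consequently there is $\rho_0\in(0,1)$ such that

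$$
\psi_\ell=\prod_{i=1}^{\ell}\varphi(m_0b^{-i})\quad\text{satisfies}\quad|\psi_\ell|\ge\rho_0\ \text{ for all }\ell .
$$

Take $\ell=\lfloor\sqrt n\rfloor$ and consider the statistic

$$
F(Z)=\frac1\ell\sum_{j\in\{\ell,2\ell,\dots,\ell^2\}}\mathrm e\big(m_0b^{n-j}Z/N\big).
$$

For large $n$ these characters are distinct. If $Z$ is uniform, then $\mathbb E|F|^2=1/\ell$, so the event $|F|\ge\ell^{-1/3}$ has probability $o(1)$.

After $k$ steps from node $0$, the position is $Z=k+\sum_{i<n}W_ib^i$. The $W_i$ are independent, and each is a sum of $k$ random digits. For $i\ge j$ we have $b^{n-j+i}\equiv-b^{i-j}\pmod N$. Summing the geometric series over $i\ge j$ and over $i<j-\ell$ gives

$$
\frac{b^{n-j}Z}{N}\equiv\sum_{i=j-\ell}^{j-1}W_ib^{i-j}+O(kb^{-\ell})\pmod 1 .
$$

The terms of $F$ thus depend, up to this error, on disjoint blocks of the $W_i$. So $F$ is within $O(kb^{-\ell})$ of an average of $\ell$ independent variables of modulus one and mean $\psi_\ell^k$.

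For $k\le k_0=\log\ell/(4\log(1/\rho_0))$, this mean has modulus at least $\ell^{-1/4}$. By Chebyshev's inequality, $|F|\ge\ell^{-1/3}$ then has probability $1-o(1)$. At time $k_0/(2n_{\min})$, the walk has made at most $k_0$ steps with probability $1-o(1)$. Hence $\chi$ is still close to $1$ at that time.

Since $\log n\sim\log\log N$, we arrive at the following result.

**Theorem 3.** *Fix a symmetric base pattern with $2\le c_1<b$. As $n\to\infty$, the connected Cantor-type networks built from it satisfy*

$$
\lambda_2\asymp n_{\min},\qquad t_{\rm mix}\asymp\frac{\log\log N}{n_{\min}} .
$$

Under the assumptions of the Corollary, the critical coupling of these networks therefore has order exactly $(\log\log N)/n_{\min}$.

To compare with the degree criterion, assume (a) or (b), let $\sigma$ be small, and set $C=\kappa/n_{\min}$ with any fixed $\kappa$. For large $n$ and the thresholds (4), every solution with $A\ge rR$ has $\Delta\ge c_0\sqrt{R\sigma}>2\sigma$. If $\kappa\ge2/(1-\rho)$, Theorem 1′ gives this failure for almost every initial condition.

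## V. Synchronization in other network topologies

### A. Ring and dense random topologies

The bidirectional ring has $t_{\rm mix}\asymp N^2$ [10]. Under the assumptions of the Corollary, its critical coupling grows as $N^2$.

In an unweighted random graph of fixed link density, with high probability every two nodes have at least $cN$ common neighbors. Two walkers can then be coupled to meet at rate $cN$, so $t_{\rm mix}\asymp1/N\asymp1/n_{\min}$. For such graphs the degree criterion has the correct order.

### B. Expander topology

The error forced by Theorem 1 is much larger than $\sigma$, but it still vanishes with $\sigma$. We now construct networks in which it does not. Growth of errors along directed chains is familiar as string instability [13]. We use a fixed-point argument to produce a large error in a directed tree, and then realize the tree inside an undirected expander.

Fix $\kappa>1$, $\eta>0$ and $|a|<1$. Let $X_a$ be the first component of the cycle with threshold $a$, and put $T=T(a)$. Call $a'$ *nonresonant* if the uncoupled neuron with threshold $a'$ has no nonconstant $T$-periodic solution. This holds if $|a'|\ge1$, or if $T(a')>T$. Fix such an $a'$.

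**The response map.** For a continuous $T$-periodic input $z$ and $\alpha\in\{a,a'\}$, consider

$$
\varepsilon\dot x=g_\alpha(x)-y+\kappa(z-x),\qquad \dot y=x. \tag{14}
$$

Its solutions are bounded by (F1). Massera's theorem states that a periodic planar system with bounded solutions has a solution of the same period [14].

The difference $(\tilde x,\tilde y)$ of two solutions satisfies

$$
\tfrac12\tfrac{d}{dt}(\varepsilon\tilde x^2+\tilde y^2)\le-(\kappa-1)\tilde x^2, \tag{15}
$$

and so does any solution of the variational equation. The periodic solution is therefore unique, and its multipliers lie inside the unit circle. Its first component $\Phi_\alpha(z)$ depends continuously on $z$ in the uniform norm.

Let $\|\cdot\|$ now be the root mean square over a period, and put $x=\Phi_\alpha(z)$. Multiplying Eq. (14) by $x$ and by $\dot x$ gives

$$
(\kappa+1)\|x\|^2\le K^2+\kappa\|z\|\|x\|,\qquad \varepsilon\|\dot x\|^2\le\|x\|^2+\kappa\|z\|\|\dot x\|. \tag{16}
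$$

In particular, $\|x\|\le\max\{K,\|z\|\}$.

**A tree with a large error.** Define

$$
\mathcal R_0=\{X_a\},\qquad \mathcal R_{j+1}=\Phi_a(\operatorname{conv}\mathcal R_j)\cup\Phi_{a'}(\operatorname{conv}\mathcal R_j).
$$

These sets increase, because $\Phi_a(X_a)=X_a$. Let $\mathcal K$ be the uniform closure of $\bigcup_j\operatorname{conv}\mathcal R_j$. It is convex and invariant under $\Phi_{a'}$. It is compact by Eq. (16) and the Arzelà–Ascoli theorem.

By Schauder's theorem, $\Phi_{a'}$ has a fixed point in $\mathcal K$. At a fixed point the coupling term in Eq. (14) vanishes, so nonresonance forces the fixed point to be zero. Thus $0\in\mathcal K$.

Let $t_0$ maximize $|X_a|$. The linear functional $z\mapsto z(t_0)\operatorname{sign}X_a(t_0)$ then has infimum at most zero on $\bigcup_j\mathcal R_j$. So for some $\ell\ge1$ there is $z\in\mathcal R_{\ell+1}$ with

$$
|z(t_0)-X_a(t_0)|>\max|X_a|-\eta. \tag{17}
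$$

By continuity we may make all weights in the construction of $z$ multiples of some $1/q$. Repeating terms makes them all equal to $1/q$. We obtain thresholds $a_w\in\{a,a'\}$ and functions $z_w$, indexed by words $w$ of length at most $\ell$ over $\{1,\dots,q\}$, with

$$
z_w=\Phi_{a_w}\Big(\frac1q\sum_{i=1}^qz_{wi}\Big)\ \ (|w|<\ell),\qquad z_w=\Phi_{a_w}(X_a)\ \ (|w|=\ell). \tag{18}
$$

The root function $z_\emptyset$ satisfies Eq. (17).

**The graph.** Take a large integer $k$, put $d=qk+1$, and then take a large even integer $m$. Each word $w$ receives a cell $V_w$ of $mk^{|w|}$ nodes with threshold $a_w$. A further cell $V_*$ has $mqk^{\ell+1}$ nodes with threshold $a$. Add the following edges.

1. Put a perfect matching on $V_\emptyset$.
2. For $|w|<\ell$ and each $i$, join every node of $V_w$ to its own $k$ children in $V_{wi}$.
3. For each word of length $\ell$, partition $V_*$ into groups of $qk$ nodes, and join every node of $V_w$ to its own group.
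4. Put on $V_*$ a $(d-q^\ell)$-regular graph whose second adjacency eigenvalue is at most $3\sqrt d$. By Friedman's theorem [15], a random regular graph has this property with high probability as $m\to\infty$.

The result is a simple $d$-regular graph. The parent-to-child matrix from steps 2 and 3 has row sums at most $d$ and column sums at most $q^\ell$. Its norm is thus at most $\sqrt{q^\ell d}$. By Weyl's inequality,

$$
\lambda_2\ge d-3\sqrt d-2\sqrt{q^\ell d}-1=(1-o(1))\,d\qquad(k\to\infty).
$$

Set $C=\kappa/d$. States that are constant on each cell form an invariant subspace, whose dimension does not depend on $k$ or $m$. As $k\to\infty$, the equations on this subspace converge smoothly to a triangular system. In it, $V_*$ oscillates freely and drives the tree (18). That system has a stable hyperbolic periodic orbit, which therefore persists for large $k$.

The orthogonal complement of this subspace is invariant under the variational equation. There Eq. (15) holds with $C\lambda_2>1$ in place of $\kappa$, as in the cluster analysis of Ref. [4]. So the orbit is stable in the full network.

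Finally, $V_*$ contains a fraction $1-o(1)$ of the nodes. Hence $\bar x$ approaches $X_a$, while the nodes of $V_\emptyset$ approach $z_\emptyset$. With Eq. (17), this proves the following.

**Theorem 4.** *Let $\varepsilon,\eta>0$, $\kappa>1$ and $|a|<1$, and let $a'$ be nonresonant. There is a simple $d$-regular graph with $\lambda_2\ge(1-\eta)d$, with thresholds in $\{a,a'\}$, such that Eq. (1) with $C=\kappa/d$ has an orbitally asymptotically stable periodic solution with*

$$
\Delta>\max|X_a|-\eta\ge\sqrt{3(1-a^2)}-\eta .
$$

By (F3), every open interval meeting $(-1,1)$ contains such a pair $a,a'$, however short the interval is. For the parameters $\varepsilon=0.01$, $\mu=1$ and $\sigma=0.1$ of Ref. [2], we may take $a=0.91$ and $a'=1.09$. For each value of $Cn_{\min}>1$, this gives a network with $\Delta>0.7$, against the proposed precision $2\sigma=0.2$.

## VI. Conclusion

We have determined how far the degree criterion for heterogeneous FHN networks can be taken when the coupling is undirected and instantaneous. For weak heterogeneity around a generic oscillatory threshold, the coupling needed for precision $2\sigma$ under all admissible thresholds has the order of the mixing time. The degree criterion thus has the right order exactly when $n_{\min}t_{\rm mix}$ stays bounded. Cantor-type networks miss this by a factor $\log\log N$, which their algebraic connectivity does not detect. The expander construction shows further that no fixed lower bound on $C\lambda_2$ guarantees a small error at every node, however weak the heterogeneity.

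The constants in Theorems 1–3 are not explicit, and the stability in Theorems 2 and 4 is local. At $\mu=1$ we have not determined the sharp dependence of the critical coupling on $\sigma$. Delayed coupling and randomly placed thresholds are not covered.
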